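\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ERT}{ERT}
\DeclareMathOperator{\SERT}{SERT}
\DeclareMathOperator{\CERT}{CERT}
\DeclareMathOperator{\ECT}{ECT}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{The High-Resolution Limit of the Euler-Radon Transform of Voxel Images: Invertibility and Critical Dimensions}}
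\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euler characteristic-based transforms of images are often computed from cubical complexes of pixels or voxels. We determine the limit of these computations when an image is sampled without noise on increasingly fine grids. For smooth, clipped, and binary images generated by a definable $C^3$ function, the limit exists in the sense of distributions in every dimension, under a generic condition that is not needed in the plane. It is given by an explicit transform, which we call the cubical Euler-Radon transform. The limit differs from the Euler characteristic transform of every such binary image. For an image that is not almost everywhere zero, it can agree with the Euler-Radon transform for at most one choice of grid axes. Nevertheless, the new transform is invertible on \emph{all} bounded, compactly supported definable images, and its inverse is linear. For each of the three image classes, we also find the exact range of dimensions in which the convergence holds in $L^2$.

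\medskip
\noindent\textbf{Keywords:} cubical complexes; Euler calculus; multigrid convergence; o-minimal structures.

\noindent\textbf{Abbreviations:} CERT, cubical Euler-Radon transform; ECT, Euler characteristic transform; ERT, Euler-Radon transform; SECT and SERT, smooth ECT and ERT; WECT, weighted Euler curve transform.
\end{abstract}

\section{Introduction}

Imaging devices deliver arrays of numbers. A computed tomography or magnetic resonance scan records a physical field on a grid. To interpret a statistic of the array, one needs to know how much of it describes the field and how much describes the grid.

A widely used family of statistics is built on the Euler characteristic transform (ECT) of \citet{turner2014}. The ECT records the Euler characteristic of the part of a shape lying in each half-space. It determines the shape \citep{ghrist2018,curry2022}, by the inversion formula of \citet{schapira1995}. The ECT and its smooth version (SECT) have been applied to scans of brain tumors \citep{crawford2020} and barley seeds \citep{amezquita2021}. The weighted Euler curve transform (WECT) of \citet{jiang2020} extends the ECT to arrays of gray levels.

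\citet{meng2023} sought a version for real-valued images that needs no discretization, has no more variables than the ECT, and loses no information. They proposed the Euler-Radon transform (ERT), together with a smooth version (SERT) on which they based two-sample tests. They proved invertibility for images with finitely many values. They left the general case open, because the Fubini theorem behind Schapira's formula fails for real-valued integrands.

The ERT of a voxel array is its WECT, and the ERT of a continuously varying image is intended as the counterpart at infinite resolution. This raises three questions. Do the transforms of the arrays converge as the resolution increases? Is the limit the ERT? Does the limit still determine the image? Invertibility at each finite resolution does not settle the last question, since injectivity need not survive a limit.

We answer these questions for the two standard cubical constructions. Our contributions are as follows.
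\begin{enumerate}
\item We define the cubical Euler-Radon transform (CERT). It involves no discretization, has the same variables as the ECT, and equals the ERT on every voxel image. It is invertible on all bounded, compactly supported definable images, with a linear inverse (Theorem~\ref{thm:inv}).

\item We consider binary, clipped, and smooth images generated by a definable $C^3$ function, and assign them the orders $\kappa=0,1,2$. Under a generic condition that is vacuous in the plane, the ERT of the voxelized image converges to the CERT in the sense of distributions (Theorem~\ref{thm:limit}).

\item Let $m=0$ for the ERT and $m=1$ for the SERT. In dimension $d\ge2$, the convergence holds in $L^2$ for all of these images of order $\kappa$ if and only if $d\le2(\kappa+m)+1$ (Theorem~\ref{thm:L2}). For example, when $d=3$, the $L^2$-norm of the ECT of a smooth solid voxelized at mesh $h$ is at least a constant times $h^{-1/2}$. Either smoothing the transform or retaining the gray levels restores convergence.

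\item The limit is not the ERT. It differs from the ECT of every image of order $0$ (Theorem~\ref{thm:examples}), and it determines the grid axes unless the image vanishes almost everywhere (Theorem~\ref{thm:axes}). It remains suitable for inference: for the smooth images above with $d\le3$, its law determines the law of the image (Theorem~\ref{thm:stat}).
\end{enumerate}

Section~\ref{sec:review} reviews earlier work on digitization. Section~\ref{sec:cert} introduces the CERT, and Section~\ref{sec:limit} states the convergence results. Section~\ref{sec:examples} gives explicit examples. Section~\ref{sec:stat} treats alignment and inference, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected in Appendix~\ref{app}.

\section{Euler Characteristics of Digitized Images}\label{sec:review}

The closest earlier work concerns a fixed cubical complex. \citet[Lemmas 2 and 3]{lebovici2024} write its ECT as a sum over vertices, with coefficients that depend on the direction only through its sign vector. \citet{betthauser2018} reconstructs a digital image from one Euler curve for each sign vector. Relations between Euler-type and classical integral transforms on boxes and orthants appear in \citet{lebovici2021} and \citet{hacquard2024}. Our definition of the CERT starts from these observations.

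It is well known that digitization biases geometric measurements. \citet{svane2014} shows that local algorithms for intrinsic volumes are generally not multigrid convergent. \citet{bierme2021} compute the limits of level-integrated perimeter and total curvature for planar images. In view of Crofton's formula, the perimeter bias already suggests that the ECT of a pixelated shape cannot approach the ECT of the shape. \citet{edelsbrunner2016} and \citet{nicolaescu2011} obtain convergence by modifying the measured quantity and the reconstructed set, respectively. \citet{heiss2021} bound the effect of resolution on persistence diagrams. To our knowledge, the limit of the unmodified transform, its invertibility, and its critical dimensions have not been determined before.

The lifted transforms of \citet{kirveslahti2023} are invertible on all definable images. They retain the gray level as an additional variable, which the ERT and the CERT do not.

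\section{Cubical Euler-Radon Transform of Grayscale Functions}\label{sec:cert}

\subsection{Outline}

Suppose that all coordinates of the direction $\nu$ are positive. An axis-parallel closed box with lowest corner $a$ meets the half-space $\{y\cdot\nu\le t\}$ exactly when $a\cdot\nu\le t$. It meets the orthant $\{y\le x\}$ exactly when $a\le x$ coordinatewise. Thus the point mass $\delta_a$ encodes both its half-space and its orthant Euler characteristics. By linearity, the ECT of a voxel image is obtained from its orthant Euler integrals by differentiation followed by a classical Radon transform.

This description is useful because a tilted hyperplane cuts many steps of a voxel staircase, while the boundary of an orthant runs parallel to them. We will show that the orthant integrals converge to their true values, and the CERT is the transform obtained from those values.

\subsection{Euler Calculus via O-minimal Structures}

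Throughout, $d\ge2$ and $[d]=\{1,\ldots,d\}$. We fix an o-minimal structure containing the semialgebraic sets and use the following standard facts. For (O1) and (O2) see \citet{vandendries1998}, and for (O3) see \citet[Chapters 3--5]{yomdin2004}.
\begin{itemize}
\item[(O1)] The Euler characteristic $\chi$ is finitely additive and vanishes on half-open intervals. In a definable family it takes finitely many values, each on a definable set of parameters. If all fibers of a definable map $A\to B$ have Euler characteristic $k$, then $\chi(A)=k\chi(B)$.
\item[(O2)] The boundary of a definable subset of $\R^k$ has dimension less than $k$, and hence is Lebesgue-null. The same holds for the set of critical values of a definable $C^1$ map into $\R^k$.
\item[(O3)] Let $Z$ be definable of dimension at most $k$. For $0<h\le r$, the part of $Z$ in any cube of side $r$ can be covered by $C_Z(r/h)^k$ cubes of side $h$.
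\end{itemize}

Fix any $R>2\sqrt d+1$. Let $\mathfrak D$ be the class of bounded definable functions on $\R^d$ supported in the open ball of radius $R-1$ about the origin. For $g\in\mathfrak D$ and definable $A$, the floor Euler integral of \citet{baryshnikov2010} is
\begin{equation}\label{eq:I}
I(g;A):=\int_Ag\,\lfloor d\chi\rfloor=\int_0^\infty\Big\{\chi\big(A\cap\{g\ge s\}\big)-\chi\big(A\cap\{g<-s\}\big)\Big\}\,ds.
\end{equation}
It is additive in $A$, and $I(g;\{x\})=g(x)$. It is linear on functions with finitely many values, but not in general. With $H=\{x\cdot\nu\le t\}$, the transforms of \citet{meng2023} are
\begin{equation}\label{eq:ERT}
\begin{aligned}
\ERT(g)(\nu,t)&=\tfrac12\big\{I(g;H)-I(-g;H)\big\},\\
\SERT(g)(\nu,t)&=\int_{-R}^t\ERT(g)(\nu,\tau)\,d\tau-\frac{t+R}{2R}\int_{-R}^R\ERT(g)(\nu,\tau)\,d\tau,
\end{aligned}
\end{equation}
for $(\nu,t)\in\Sph\times[-R,R]$; we have shifted their variable $t$ by $R$. On indicator functions these are the ECT and SECT. We also write $\ERT_0=\ERT$ and $\ERT_1=\SERT$.

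\subsection{Cubical Euler-Radon Transform}

\paragraph*{Definition of the CERT.}
For $\eps\in\{\pm1\}^d$, let $Q_\eps=\{y:\eps_iy_i\ge0\text{ for all }i\}$, and put
\[
F_\eps g(x):=I(g;x-Q_\eps),\qquad \mu_\eps(g):=(\eps_1\partial_1)\cdots(\eps_d\partial_d)F_\eps g.
\]
For binary $g$, the function $F_\eps g$ is an Euler characteristic profile in the sense of \citet{dlotko2023}. By (O1), $F_\eps g$ is bounded and measurable, so $\mu_\eps(g)$ is a distribution. We check in Appendix~\ref{app:basic} that it is supported in $\supp g$. Let $\sgn\nu$ be the vector of signs of $\nu$, with $\sgn0=+1$.

\begin{definition}
For $g\in\mathfrak D$ and $\nu\in\Sph$, the distribution $\CERT(g)(\nu,\cdot)$ on $\R$ is defined by
\begin{equation}\label{eq:CERT}
\big\langle\CERT(g)(\nu,\cdot),\varphi\big\rangle:=\Big\langle\mu_{\sgn\nu}(g),\ x\mapsto\int_{x\cdot\nu}^\infty\varphi(t)\,dt\Big\rangle,\qquad\varphi\in C_c^\infty(\R).
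\end{equation}
It vanishes near $t=-R$ and is constant near $t=R$. We write $\CERT_0=\CERT$ and obtain the smooth version $\CERT_1$ by the operation in the second line of Eq.~\eqref{eq:ERT}.
\end{definition}

If no coordinate of $\nu$ vanishes, integration by parts gives
\[
\CERT(g)(\nu,t)=|\nu_1\cdots\nu_d|\,\frac{\partial^{d-1}}{\partial t^{d-1}}\int_{x\cdot\nu=t}F_{\sgn\nu}g(x)\,dx,
\]
where the integral is with respect to Lebesgue measure on the hyperplane.

\begin{proposition}\label{prop:boxes}
If $g\in\mathfrak D$ is a finite linear combination of indicator functions of closed axis-parallel boxes of any dimensions, then $\CERT(g)=\ERT(g)$.
\end{proposition}

\paragraph*{Invertibility of the CERT.}
The following theorem requires no continuity of the image. It recovers the values even on sets of measure zero.

\begin{theorem}\label{thm:inv}
\begin{enumerate}
\item Let $g_1,\ldots,g_k\in\mathfrak D$ and $c_1,\ldots,c_k\in\R$. If $\sum_jc_j\CERT(g_j)(\nu,\cdot)=0$ for almost every $\nu$, then $\sum_jc_jg_j(x)=0$ for every $x$. In particular, $\CERT$ and $\CERT_1$ are injective on $\mathfrak D$.
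\item For every polynomial $p$, there are finitely many directions $\nu^{(j)}$ and functions $\varphi_j\in C_c^\infty(-R,R)$ such that
\[
\int g(x)p(x)\,dx=\sum_j\big\langle\CERT_1(g)(\nu^{(j)},\cdot),\varphi_j\big\rangle\qquad\text{for all }g\in\mathfrak D.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:inv}, never exchanges two real-valued Euler integrals. The CERT is positively homogeneous. Its symmetrization $\frac12\{\CERT(g)-\CERT(-g)\}$ is homogeneous for all real scalars, as the ERT is. The symmetrization still satisfies Proposition~\ref{prop:boxes}, and it is injective by Theorem~\ref{thm:inv}(i).

\section{High-Resolution Limits}\label{sec:limit}

\paragraph*{Voxelization.}
Let $X=[0,1]^d$ be the field of view, and let $h=1/n$ with $n\in\mathbb N$. We observe $g$ on $\Lambda_h=X\cap h\Z^d$. A \emph{cell} is a product of $d$ factors, each a point of $h\Z$ or an open interval between consecutive points of $h\Z$. The voxel image $g_h$ is defined by one of the following rules.
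\begin{itemize}
\item \emph{Vertex rule.} For $x\in X$, the value $g_h(x)$ is the minimum of $g$ over the vertices of the cell containing $x$. Outside $X$, $g_h=0$.
\item \emph{Voxel rule.} $g_h(x)=\max\{g(v):v\in\Lambda_h,\ \|x-v\|_\infty\le h/2\}$, and $g_h(x)=0$ if there is no such $v$.
\end{itemize}
The first rule is used for binary images by \citet{amezquita2021}, and the second is the weighting convention of \citet{jiang2020}. All our theorems hold for both.

\paragraph*{Image Models.}
Let $f$ be a definable $C^3$ function on a neighborhood of $X$. Polynomials qualify, as do all real-analytic functions when the structure is that of the globally subanalytic sets.

\begin{definition}\label{def:order}
The images of \emph{order} $\kappa$ generated by $f$ vanish outside $X$ and are given on $X$ by
\[
g=\one_{\{f\ge0\}}\quad(\kappa=0,\text{ binary}),\qquad g=\max(f,0)\quad(\kappa=1,\text{ clipped}),\qquad g=f\quad(\kappa=2,\text{ smooth}).
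\]
For $\kappa\le1$ we require that $K=X\cap\{f\ge0\}$ be a nonempty subset of the interior of $X$, and that $\nabla f\ne0$ on $X\cap\{f=0\}$.
\end{definition}

For $S\subseteq[d]$, let $\nabla_Sf$ and $\nabla_S^2f$ be the gradient and Hessian in the variables indexed by $S$. Faces of $X$ are closed, and $X$ counts as a face. A face is \emph{parallel to $S$} if its directions include $e_i$ for all $i\in S$.

\begin{definition}\label{def:adm}
An image of order $0$ is \emph{admissible} if $(f,\nabla_Sf)$ is a submersion at each of its zeros in $X$, for every $S$ with $|S|\ge2$. An image of order $1$ or $2$ is \emph{admissible} in the following cases:
\begin{enumerate}
\item $d=2$;
\item $d=3$, and $\{x\in X:\nabla f(x)=0,\ \nabla^2f(x)\ne0\}$ has dimension at most one;
\item $d\ge4$, and for every $S$ with $|S|\ge3$ and every face $Y$ parallel to $S$, the map $\nabla_Sf|_Y$ is a submersion at each of its zeros. If $d\le7$, we also require $\nabla_S^2f$ to have corank at most two at these zeros.
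\end{enumerate}
\end{definition}

Every planar image in Definition~\ref{def:order} is admissible. For a binary image with $d=3$, the condition says that the Gaussian curvature of $\partial K$ is nonzero wherever the normal is a coordinate axis. The next result shows that admissibility is generic.

\begin{proposition}\label{prop:generic}
For every $f$ and almost every polynomial $q$ of degree at most two, $f+q$ satisfies the conditions of Definition~\ref{def:adm}.
\end{proposition}

\paragraph*{Existence of the Limit.}

\begin{theorem}\label{thm:limit}
Let $g$ be an admissible image of order $0$, $1$, or $2$. For every $\varphi\in C_c^\infty(-R,R)$,
\[
\lim_{h\to0}\int\ERT(g_h)(\nu,t)\varphi(t)\,dt=\big\langle\CERT(g)(\nu,\cdot),\varphi\big\rangle,\qquad\text{uniformly in }\nu\in\Sph.
\]
\end{theorem}

The proof is in Appendices~\ref{app:cancel} and~\ref{app:limit}. Example~\ref{ex:sheet} shows that admissibility cannot simply be omitted, even for quadratic polynomials with $d=3$.

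\paragraph*{Critical Dimensions.}
Distances between transforms and Karhunen--Lo\`eve expansions use $L^2$-norms. We therefore study convergence in $L^2:=L^2(\Sph\times[-R,R])$.

\begin{theorem}\label{thm:L2}
Let $g$ be an image of order $\kappa$, and let $m\in\{0,1\}$.
\begin{enumerate}
\item If $g$ is admissible and $d\le2(\kappa+m)+1$, then $\CERT_m(g)\in L^2$ and $\ERT_m(g_h)\to\CERT_m(g)$ in $L^2$.
\item Suppose $d\ge2(\kappa+m)+2$. If $\kappa=2$, assume also that there are an interior point $p$ of $X$ and an index $i$ with
\begin{equation}\label{eq:ridge}
\partial_if(p)=0,\qquad\partial_jf(p)\ne0\ \text{ and }\ \partial_i\partial_jf(p)\ne0\quad\text{for all }j\ne i.
\end{equation}
Then no subsequence of $\ERT_m(g_h)$ converges in $L^2$. Moreover, $\|\ERT_m(g_h)\|_{L^2}\ge c\,h^{\kappa+m+1-d/2}$ for some $c>0$ and all small $h$.
\item If $g$ is admissible, $\kappa=2$, and $d\le3$, then $\SERT(g_h)\to\CERT_1(g)$ uniformly on $\Sph\times[-R,R]$.
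\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:cubes} and~\ref{app:L2}. A point satisfying Eq.~\eqref{eq:ridge} exists near any nondegenerate interior critical point whose mixed second derivatives are nonzero, because $\nabla f$ is a local diffeomorphism there. Such critical points persist under small perturbations, so Proposition~\ref{prop:generic} provides admissible examples. Hence every entry of Table~\ref{tab} is sharp.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & ERT (ECT, WECT) & SERT (SECT)\\ \hline
Binary images & none & $d\le3$\\
Clipped images & $d\le3$ & $d\le5$\\
Smooth images & $d\le5$ & $d\le7$\\ \hline
\end{tabular}
\caption{Dimensions $d\ge2$ in which the voxel transform converges in $L^2$ for all admissible images.}
\label{tab}
\end{table}

\section{Proof-of-Concept Examples}\label{sec:examples}

The limit can be written in closed form in two basic situations.

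\begin{theorem}\label{thm:examples}
Suppose that no coordinate of $\nu$ vanishes.
\begin{enumerate}
\item If $d=2$ and $g$ is an image of order $2$ supported in the interior of $X$, then
\[
\CERT(g)(\nu,t)=\sgn(\nu_1\nu_2)\int_{x\cdot\nu\le t}\partial_1\partial_2g(x)\,\one\big\{\nu_1\partial_1g(x)>0,\ \nu_2\partial_2g(x)>0\big\}\,dx.
\]
\item Let $g=\one_K$ have order $0$, and put $t_0=\min_{x\in K}x\cdot\nu$. On some interval $(-\infty,t_0+\delta)$ with $\delta>0$,
\[
\CERT(g)(\nu,t)=|\nu_1\cdots\nu_d|\,\frac{\partial^{d-1}}{\partial t^{d-1}}\operatorname{vol}_{d-1}\big(K\cap\{x\cdot\nu=t\}\big).
\]
This distribution is not a bounded function. In particular, it differs from $\ECT(K)(\nu,\cdot)$.
\end{enumerate}
\end{theorem}

For $t=R$, part (i) expresses the total Euler integral as a Lebesgue integral. A formula of this kind is due to \citet{lachieze2016}.

\begin{example}
Let $K$ be a ball of radius $\rho$ in $\R^3$. Near $t_0$, the ECTs of its voxelizations converge to
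\[
2\pi|\nu_1\nu_2\nu_3|\big(\rho\,\delta_{t_0}-\one_{\{t>t_0\}}\big).
\]
The limit is negative just after $t_0$, where the true Euler characteristic is $1$. The limit of the SECTs has a jump at $t_0$.
\end{example}

\begin{example}\label{ex:sheet}
Let $d=3$ and $g=-(x_1+x_2+x_3-\frac32)^2\one_X$. This image has a plane of critical points and is not admissible. Under the vertex rule, $\ERT(g_h)(\nu,\cdot)$ has no distributional limit for some $\nu$; see Appendix~\ref{app:rest}.
\end{example}

\section{Alignment of Images and Statistical Inference}\label{sec:stat}

\citet[Section 6]{meng2023} align two images by rotating and rescaling their transforms. The following theorem shows that the high-resolution limit retains the orientation of the grid.

\begin{theorem}\label{thm:axes}
Let $g,g'\in\mathfrak D$, $A\in\operatorname{O}(d)$, and $\lambda\in\R$, where $g$ is not almost everywhere zero. If $\CERT(g)(\nu,\cdot)=\lambda\CERT(g')(A\nu,\cdot)$ for almost every $\nu$, then $A$ is a signed permutation matrix. Consequently, the matrices $A\in\operatorname{O}(d)$ with $\CERT(g\circ A^{-1})=\ERT(g\circ A^{-1})$ lie in at most one coset of the finite group of signed permutations.
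\end{theorem}

Suppose that one object is scanned in two positions related by a rotation that does not preserve the grid axes. In the setting of Theorem~\ref{thm:L2}(i), undoing that rotation on the voxel transforms leaves an $L^2$-discrepancy with a positive limit. On a common grid, by contrast, the limit preserves the hypothesis of a two-sample test.

\begin{theorem}\label{thm:stat}
Let $d\le3$. Let $g^{(1)}$ and $g^{(2)}$ be random elements of $C(X)$ that are almost surely admissible images of order $2$, and put $Z^{(j)}=\lim_{h\to0}\SERT(g_h^{(j)})$.
\begin{enumerate}
\item $Z^{(1)}$ and $Z^{(2)}$ have the same law if and only if $g^{(1)}$ and $g^{(2)}$ do.
\item If $\|g^{(j)}\|_\infty$ and $\|Z^{(j)}\|_\infty$ are integrable, then $\mathbb EZ^{(1)}=\mathbb EZ^{(2)}$ implies $\mathbb Eg^{(1)}=\mathbb Eg^{(2)}$.
\end{enumerate}
\end{theorem}

Part (ii) is relevant to tests that compare mean transforms, such as the $\chi^2$-test of \citet{meng2023}. Although the CERT is nonlinear, its mean registers every change in the mean image.

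\section{Discussion}\label{sec:disc}

For admissible images, cubical implementations of the ECT, WECT, and ERT estimate the CERT. This transform has the three properties sought by \citet{meng2023}: it is free of discretization, it adds no variable, and it is invertible on all definable images. The cost is that it depends on the grid axes and may be a distribution. Table~\ref{tab} also quantifies the benefit of avoiding binary segmentation.

We have not addressed the invertibility of the ERT itself. Our convergence results concern noise-free point samples and cubical complexes. They do not cover interpolated isosurfaces, which \citet{meng2023} use in their numerical example. Finally, the inversion of the CERT uses analytic continuation, and we claim no stability estimate for it. The effect of pixel noise is a natural next question.

\appendix
\section{Proofs}\label{app}

Constants $C,c>0$ do not depend on $h$, $r$, or the boxes considered, and $h$ is assumed small. The subscript $+$ stands for $\eps=(1,\ldots,1)$. The reflections $x_i\mapsto1-x_i$ preserve $X$, $\Lambda_h$, both rules, and admissibility, so estimates proved for this sign vector hold for all of them. We write $\square_r(x)=\prod_i(x_i-r,x_i]$. The symbol $\Delta_J$ denotes the mixed difference, in the directions $J\subseteq[d]$, over the corners of a box.

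\subsection{Preliminaries and Proof of Proposition~\ref{prop:boxes}}\label{app:basic}

Let $A$ be bounded and $g(A)\subseteq[a,b]$. Eq.~\eqref{eq:I} can be rewritten as
\begin{equation}\label{eq:layer}
I(g;A)=a\chi(A)+\int_a^b\chi(A\cap\{g\ge s\})\,ds.
\end{equation}
If $|\chi(A\cap\{g\ge s\})|\le M$ for all real $s$, it follows that
\begin{equation}\label{eq:osc}
|I(g;A)-y\chi(A)|\le2M(b-a)\qquad\text{for all }y\in[a,b].
\end{equation}
For fixed $g$, (O1) gives a single $M$ that works whenever $A$ is a product of bounded intervals.

\begin{lemma}\label{lem:mono}
Let $A\subset\R^{d-1}$ be bounded and definable, and let $u$ be bounded, definable, and upper semicontinuous on $A\times[a,b]$. If $u$ is nonincreasing in the last variable, then $I(u;A\times(a,b])=0$. If it is nondecreasing, then $I(u;A\times[a,b))=0$, and hence
\[
I(u;A\times(a,b])=I(u;A\times\{b\})-I(u;A\times\{a\}).
\]
\end{lemma}

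\begin{proof}
In the first case, every fiber of $\{u\ge s\}\cap(A\times(a,b])$ over $A$ is empty or a half-open interval. By (O1), this set has Euler characteristic zero for every $s$, and Eq.~\eqref{eq:layer} applies. The second case is symmetric, and the last identity follows from additivity.
\end{proof}

By inclusion--exclusion, $\Delta_{[d]}F_+g$ over $\square_r(x)$ equals $I(g;\square_r(x))$. Therefore, in the sense of distributions,
\begin{equation}\label{eq:density}
\mu_+(g)=\lim_{r\to0}r^{-d}I(g;\square_r(\cdot)).
\end{equation}
This shows that $\supp\mu_+(g)\subseteq\supp g$. The other sign vectors are symmetric.

For a closed box $B$, we have $F_\eps\one_B=\one_{a+Q_\eps}$, where $a$ is the corner of $B$ minimizing every $\eps_ix_i$. Thus $\mu_\eps(\one_B)=\delta_a$. Taking $\eps=\sgn\nu$ gives $\CERT(\one_B)(\nu,t)=\one\{a\cdot\nu\le t\}=\ERT(\one_B)(\nu,t)$. Both transforms are linear on functions with finitely many values, which proves Proposition~\ref{prop:boxes}. \qed

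\subsection{Proofs of Theorems~\ref{thm:inv} and~\ref{thm:axes}}\label{app:inv}

Each $\mu_\eps(g)$ has compact support, so its Fourier transform $\widehat\mu_\eps(g)$ is entire. Put
\[
\Psi_g(\xi):=\widehat\mu_{\sgn\xi}(g)(\xi).
\]
By Eq.~\eqref{eq:CERT}, the distribution $w_\nu:=\partial_t\CERT(g)(\nu,\cdot)=\partial_t^2\CERT_1(g)(\nu,\cdot)$ is the pushforward of $\mu_{\sgn\nu}(g)$ under $x\mapsto x\cdot\nu$. It is real, it is supported in $[-R+1,R-1]$, and
\begin{equation}\label{eq:slice}
\widehat w_\nu(\rho)=\Psi_g(\rho\nu)\qquad\text{for }\rho>0.
\end{equation}
In particular, $\CERT_1$ determines $\CERT$. We fix $\eta\in C_c^\infty(-R,R)$ equal to $1$ near $[-R+1,R-1]$.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We expand the identity
\[
\one_{\{y=x\}}=\prod_{i=1}^d\big(\one_{\{y_i\le x_i\}}+\one_{\{y_i\ge x_i\}}-1\big)
\]
and use the additivity of $I(g;\cdot)$. This gives, for every $x$,
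\begin{equation}\label{eq:point}
g(x)=\sum_{S\subseteq[d]}(-1)^{|S|}\sum_{\eps:\ \eps_i=1\text{ for }i\in S}F_\eps g(x^S),
\end{equation}
where $x^S$ is obtained from $x$ by replacing the coordinates in $S$ with $R$.

(i) Put $G_\eps=\sum_jc_jF_\eps g_j$. By Eq.~\eqref{eq:slice}, the entire function $\sum_jc_j\widehat\mu_\eps(g_j)$ vanishes almost everywhere on $Q_\eps$, and hence identically. The function $G_\eps$ is supported in a translate of $Q_\eps$, and $\one_{Q_\eps}$ is a fundamental solution of $\prod_i(\eps_i\partial_i)$. Therefore $G_\eps=\one_{Q_\eps}*\sum_jc_j\mu_\eps(g_j)=0$ almost everywhere.

For definable $A$, the function $t\mapsto\chi(A\cap\{\eps_iy_i\le t\})$ is right continuous \citep[Theorem 3.1]{ji2023}. By dominated convergence in Eq.~\eqref{eq:I}, $G_\eps$ is right continuous in each variable $\eps_ix_i$ separately. Such a function vanishes everywhere if it vanishes almost everywhere. Indeed, it vanishes identically on almost every line parallel to $e_1$, hence almost everywhere on every hyperplane orthogonal to $e_1$, and we can induct on the dimension. Eq.~\eqref{eq:point} now gives $\sum_jc_jg_j=0$.

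(ii) Apply $\partial_1\cdots\partial_d$ to Eq.~\eqref{eq:point}. The terms with $S\ne\emptyset$ disappear, leaving
\begin{equation}\label{eq:mixed}
\partial_1\cdots\partial_dg=\sum_\eps\eps_1\cdots\eps_d\,\mu_\eps(g).
\end{equation}
Choose a polynomial $P$ with $(-1)^d\partial_1\cdots\partial_dP=p$. Then $\int gp=\sum_\eps\eps_1\cdots\eps_d\langle\mu_\eps(g),P\rangle$. The powers $(x\cdot\nu)^k$, with $k\ge0$ and $\nu\in\Sph$ in the interior of $Q_\eps$, span all polynomials. For these directions,
\[
\langle\mu_\eps(g),(x\cdot\nu)^k\rangle=\big\langle\CERT_1(g)(\nu,\cdot),(\eta t^k)''\big\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axes}]
We have $\Psi_g(\xi)=\lambda\Psi_{g'}(A\xi)$ almost everywhere. If $A$ is not a signed permutation, some hyperplane $\{\xi_i=0\}$ differs from all the hyperplanes $\{(A\xi)_j=0\}$. Let $\eps$ and $\eps'$ differ only in position $i$. Choose a point in the relative interior of $Q_\eps\cap Q_{\eps'}$ at which no coordinate of $A\xi$ vanishes. Near this point, $\lambda\Psi_{g'}(A\xi)$ is the restriction of one entire function. That function must equal both $\widehat\mu_\eps(g)$ and $\widehat\mu_{\eps'}(g)$. The terms in Eq.~\eqref{eq:mixed} therefore cancel in pairs. Since $g$ has compact support, $g=0$ almost everywhere, a contradiction.

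Suppose next that the CERT and the ERT agree for both $g\circ A^{-1}$ and $g\circ B^{-1}$. Since $\ERT(g\circ A^{-1})(A\nu,t)=\ERT(g)(\nu,t)$, and likewise for $B$, we obtain
\[
\CERT(g\circ A^{-1})(\nu,\cdot)=\CERT(g\circ B^{-1})(BA^{-1}\nu,\cdot).
\]
By the first part, $BA^{-1}$ is a signed permutation.
\end{proof}

\subsection{Cancellation of Discretization Errors}\label{app:cancel}

From now on, $g$ is an image of order $\kappa$. A \emph{lattice box} is a set $\prod_i[a_i,b_i]\subseteq X$ with $a_i\le b_i$ in $h\Z$. The following properties are immediate from either rule. The function $g_h$ is upper semicontinuous on $X$ and equals $g$ on $\Lambda_h$. On a closed cell in $X$, it takes only values that $g$ takes at the vertices, and it is constant on the cells of the grid of mesh $h/2$. If $g$ is monotone in $x_i$ on a lattice box, then so is $g_h$, in the same sense.

Define $\omega_i(x)=1$ if $\partial_if(x)\ge0$, and $\omega_i(x)=-1$ otherwise. On a lattice box where $\omega_i$ is constant, Lemma~\ref{lem:mono} applies in direction $i$ to both $g$ and $g_h$. Let $\Sigma$ be the union of the boundaries, relative to $X$, of the sets $\{\omega_i=1\}$. By (O2), $\dim\Sigma\le d-1$.

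We label each cell $\sigma$ by its center $z\in\frac h2\Z^d$, and we put $N(z,\rho)=\{x\in X:\|x-z\|_\infty\le\rho\}$. We call $\sigma$ \emph{$S$-critical} if its edge directions belong to $S$ and $\omega_i$ is nonconstant on $N(z,2h)$ for every $i\in S$. We write $\osc_\sigma g=\sup_{\bar\sigma}g-\inf_{\bar\sigma}g$.

The next lemma confines the error on a box to the critical cells of its faces. Its proof pairs cells in the spirit of discrete Morse theory \citep{forman1998}.

\begin{lemma}\label{lem:cancel}
Let $B=\prod_i[a_i,b_i]$ be a lattice box. For a cell $\sigma\subseteq B$ with center $z$, let $S_B(\sigma)=\{i:a_i<z_i<b_i\}$. Then
\[
|I(g_h;B)-I(g;B)|\le C\sum_{\substack{\sigma\subseteq B\\ \sigma\text{ is }S_B(\sigma)\text{-critical}}}\osc_\sigma g.
\]
\end{lemma}

\begin{proof}
Put $E(z)=I(g_h;\sigma)-I(g;\sigma)$. The total error is $\sum_zE(z)$, and Eq.~\eqref{eq:osc} gives $|E(z)|\le C\osc_\sigma g$.

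We form a graph on the cells of $B$. Suppose that $z_i\in h\Z$ and $z'=z+\frac h2\omega e_i$, where $\omega=\pm1$. Join $z$ to $z'$ if $\omega_i\equiv\omega$ on $N(z',h)$. The union of these two cells has $i$th factor $[z_i,z_i+h)$ if $\omega=1$, and $(z_i-h,z_i]$ if $\omega=-1$. Lemma~\ref{lem:mono} gives $E(z)+E(z')=0$.

Let $z^0$ be any cell of $B$. For either sign $\omega$, the pairs $\{a,a+\omega h/2\}$ with $a\in h\Z$ partition $\frac h2\Z$. Let $P_i$ be the pair containing $z_i^0$ in the partition for the sign $\omega_i(z^0)$. We claim that the connected component of $z^0$ lies in $\prod_iP_i$. Consider an edge in direction $i$ with one end in $\prod_iP_i$. Both of its ends are within $h$ of $z^0$ in the maximum norm, so its sign is $\omega_i(z^0)$. The edge therefore exchanges the two elements of $P_i$ in the $i$th coordinate. This proves the claim.

Now suppose that the cell $z^0$ is not $S_B(z^0)$-critical. Its edge directions automatically lie in $S_B(z^0)$. Hence there is an $i$ with $a_i<z_i^0<b_i$ such that $\omega_i$ is constant on $N(z^0,2h)$. Then $P_i\subseteq[a_i,b_i]$, and $\omega_i$ is constant on $N(z,h)$ for every $z\in\prod_jP_j$. So every cell in the component is joined to the cell obtained by exchanging the two elements of $P_i$. These edges form a perfect matching of the component, and $E$ sums to zero over it. Only components consisting entirely of critical cells remain.
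\end{proof}

Let $\sigma$ be $S$-critical. For each $i\in S$, the function $\partial_if$ has a zero in $N(z,2h)$. Therefore
\begin{equation}\label{eq:crit}
|\nabla_Sf|\le Ch\ \text{ on }N(z,2h),\qquad\osc_\sigma f\le Ch^2\sup_{N(z,2h)}\|\nabla^2f\|.
\end{equation}
If $\kappa\ge1$, then $\osc_\sigma g\le\osc_\sigma f$. If $\kappa=0$, then $\osc_\sigma g\le1$, and it vanishes unless $\bar\sigma$ meets $\partial K$.

\subsection{Proofs of Theorem~\ref{thm:limit} and Proposition~\ref{prop:generic}}\label{app:limit}

Let $o=0$ under the vertex rule and $o=(h/2,\ldots,h/2)$ under the voxel rule. Then $g_h$ is a linear combination of indicators of closed boxes with corners in $h\Z^d-o$. By Appendix~\ref{app:basic}, $\ERT(g_h)=\CERT(g_h)$, and $F_+g_h$ is the distribution function of the signed measure
\begin{equation}\label{eq:atoms}
\mu_+(g_h)=\sum_{v\in h\Z^d}W_h(v)\,\delta_{v-o},\qquad\text{where }W_r(v):=I(g_h;\square_r(v)).
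\end{equation}
Put $\bar x=h\lfloor(x+o)/h\rfloor$, coordinatewise, and $B_x=X\cap\{y\le\bar x\}$. Then
\begin{equation}\label{eq:round}
F_+g_h(x)=F_+g_h(\bar x)=I(g_h;B_x).
\end{equation}
Under the voxel rule, the last equality needs a comment. The part of $\{y\le\bar x\}\cap[-\frac h2,1+\frac h2]^d$ outside $X$ splits into products having a factor $[-\frac h2,0)$ or $(1,1+\frac h2]$. The function $g_h$ is constant along that factor, so these products contribute zero by (O1).

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We prove that
\begin{equation}\label{eq:L1}
F_+g_h\to F_+g\quad\text{in }L^1_{\rm loc}(\R^d).
\end{equation}
The distributions $\mu_\eps(g_h)$ are supported in a fixed compact set. Hence the theorem follows from Eq.~\eqref{eq:L1} and its reflected versions, after inserting a cutoff in Eq.~\eqref{eq:CERT} and integrating by parts.

By (O1) and (O2), the integrand in Eq.~\eqref{eq:I} for $F_+g(x)$ is bounded and is locally constant at almost every $(x,s)$. Hence $I(g;B_x)=F_+g(\bar x)\to F_+g(x)$ boundedly and almost everywhere. It remains to integrate the bound of Lemma~\ref{lem:cancel}, with $B=B_x$, over $x$ in a bounded set.

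Fix $S$ and a cell $\sigma$ with center $z$, and let $Y$ be the smallest face of $X$ containing $\sigma$. Suppose that $\sigma\subseteq B_x$ and $S_{B_x}(\sigma)=S$. Then $Y$ is parallel to $S$, and $\bar x_i=z_i$ for every $i\notin S$ with $0<z_i<1$. This restricts $x$ to a set of measure $O(h^{\dim Y-|S|})$. It therefore suffices to show that
\[
D_h:=h^{\dim Y-|S|}\sum_{\sigma\subseteq Y,\ \sigma\ S\text{-critical}}\osc_\sigma g\longrightarrow0
\]
for every $S$ and every face $Y$ parallel to $S$. If $S=\emptyset$, the cells are vertices and $D_h=0$.

\emph{Orders $1$ and $2$.} Each term is $O(h^2)$ by Eq.~\eqref{eq:crit}, and $Y$ contains $O(h^{-\dim Y})$ cells. This settles $|S|=1$.

Let $|S|=2$. The closure of a cell with a nonzero term contains a point of $Y$ where $0<|\nabla_Sf|\le Ch$. As $h\to0$, such points accumulate only on the relative boundary of $\{y\in Y:\nabla_Sf(y)=0\}$. This is a compact null subset of $Y$. So there are $o(h^{-\dim Y})$ nonzero terms, and $D_h\to0$.

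Let $|S|\ge3$ and $d\ge4$. By the submersion condition and compactness, $\{y\in Y:|\nabla_Sf(y)|\le Ch\}$ has volume $O(h^{|S|})$ in $Y$. By Eq.~\eqref{eq:crit}, there are $O(h^{|S|-\dim Y})$ critical cells, and $D_h=O(h^2)$.

Let $|S|=d=3$. Each critical cell has its center within $2h$ of $\Sigma$. By (O3),
\begin{equation}\label{eq:count}
\text{a cube of side $r\ge h$ meets at most $C(r/h)^2$ cells that are $[3]$-critical.}
\end{equation}
Fix $\delta>0$. By Eqs.~\eqref{eq:crit} and~\eqref{eq:count}, the cells with $\|\nabla^2f\|\le\delta$ on $N(z,2h)$ contribute at most $C\delta$. For fixed $r$ and small $h$, the other cells lie within $r$ of the compact set $\{x\in X:\nabla f=0,\ \|\nabla^2f\|\ge\delta\}$. This set has dimension at most one, so its $r$-neighborhood is covered by $C_\delta/r$ cubes of side $r$. By Eq.~\eqref{eq:count}, these cells contribute at most $C_\delta'r$. Letting $h\to0$, then $r\to0$, and then $\delta\to0$ gives $D_h\to0$.

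\emph{Order $0$.} Only $Y=X$ contributes. Let $|S|\ge2$. For a cell with a nonzero term, $|f|+|\nabla_Sf|\le Ch$ on $N(z,2h)$. By the submersion condition,
\begin{equation}\label{eq:count0}
\text{at most $Ch^{|S|+1-d}$ cells are $S$-critical with $\osc_\sigma g\ne0$.}
\end{equation}
Thus $D_h=O(h)$.

Finally, let $S=\{i\}$. By o-minimality, each line parallel to $e_i$ meets $K$ in a bounded number of intervals. So each such line carries a bounded number of nonzero terms. The corresponding cells accumulate only on $\{f=\partial_if=0\}$. The projection of this set along $e_i$ is the set of critical values of the projection $\partial K\to e_i^\perp$, which is compact and null. Hence only $o(h^{1-d})$ lattice lines contribute, and $D_h\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For fixed $x$, the map sending $q$ to the $2$-jet of $f+q$ at $x$ is an affine bijection. Parametric transversality, with the form of Sard's theorem in (O2), gives all the submersion conditions for almost every $q$. It also shows that the critical points of $f+q$ are almost always nondegenerate, which covers $d=3$. Symmetric matrices of corank at least three have codimension six. So the pairs $(x,q)$ violating the corank condition form a definable set of codimension at least $|S|+6\ge9$. For $d\le7$, its projection to the space of $q$ is null.
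\end{proof}

\subsection{Euler Integrals over Small Cubes}\label{app:cubes}

\begin{lemma}\label{lem:cubes}
Let $g$ be admissible of order $\kappa$, with $d\le2\kappa+3$. If $r\le1$ is a positive integer multiple of $h$, then
\begin{equation}\label{eq:W}
h^d\sum_{v\in h\Z^d}|W_r(v)|^2\le C\big(r^d+r^{2\kappa+1}\big).
\end{equation}
If $\kappa=2$ and $d\le3$, then also $\sum_v|W_h(v)|\le C$, and this bound holds without admissibility.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:round} and inclusion--exclusion, $W_r(v)=I(g_h;P)$, where $P=X\cap\square_r(v)$. If $P$ is nonempty, it is a product of some number $j$ of half-open intervals and $d-j$ closed intervals $[0,v_i]$ with $v_i<r$.

\emph{Step 1: comparison of $g_h$ with $g$.} We claim that
\begin{equation}\label{eq:compare}
|I(g_h;P)-I(g;P)|\le Cr^2\ \text{ if }\kappa\ge1,\qquad|I(g_h;P)-I(g;P)|\le C\ \text{ if }\kappa=0.
\end{equation}
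By inclusion--exclusion, we may replace $P$ by a lattice box with sides at most $r$ and use Lemma~\ref{lem:cancel}.

For $\kappa\ge1$, we need at most $C(r/h)^2$ critical cells on a face with directions $S$. This is trivial for $|S|\le2$, and it is Eq.~\eqref{eq:count} for $|S|=d=3$. Otherwise $4\le d\le7$, and at each zero of $\nabla_Sf$ some $|S|-2$ columns of $\nabla_S^2f$ are independent. In a small open cube about that zero,
\[
|\nabla_Sf(x)-\nabla_Sf(x')|\ge c|x-x'|
\]
whenever $x$ and $x'$ differ only in the corresponding $|S|-2$ coordinates. By Eq.~\eqref{eq:crit}, each choice of the remaining two coordinates of the face allows $O(1)$ critical centers in this cube. Finitely many such cubes cover the zero set of $\nabla_Sf$ in $X$, and hence all critical centers for small $h$. This gives the required count.

For $\kappa=0$ we have $d\le3$, and we need $O(1)$ nonzero terms on each face. This follows from o-minimality if $|S|=1$, and from Eq.~\eqref{eq:count0} if $|S|\ge2$.

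\emph{Step 2: the integral of $f$.} We claim that
\begin{equation}\label{eq:fP}
|I(f;P)|\le Cr^{\min(j,2)}.
\end{equation}
Let $S$ be the set of $i$ for which $\omega_i$ is nonconstant on $\bar P$. Let $P_S$ be the product of the factors of $P$ indexed by $S$, and let $J$ index the half-open factors outside $S$. Apply Lemma~\ref{lem:mono} in each direction outside $S$. A closed factor is replaced by one of its endpoints. A half-open factor produces either zero or a difference. Thus $I(f;P)$ is either zero or $\Delta_J$ of the function $y\mapsto I(f;P_S\times\{y\})$.

Since $|\nabla_Sf|\le Cr$ on $\bar P$, Eq.~\eqref{eq:osc} gives
\[
I(f;P_S\times\{y\})=\chi(P_S)f(p,y)+O(r^2)
\]
for a fixed $p\in P_S$. If $P_S$ has a half-open factor, then $\chi(P_S)=0$. Otherwise $|J|=j$ and $\Delta_Jf=O(r^{\min(j,3)})$. This proves Eq.~\eqref{eq:fP}.

\emph{Step 3: monotone cubes.} If $j=d$ and $\bar P$ misses $\Sigma$, then Lemma~\ref{lem:mono} applies to $g_h$ in all directions. It gives
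\begin{equation}\label{eq:monocube}
W_r(v)=\one\{\omega_1=\cdots=\omega_d=1\text{ on }P\}\cdot\Delta_{[d]}g,
\end{equation}
where the difference is taken over the corners of $P$.

\emph{Step 4: summation.} Give each $v$ the weight $h^d$. The points with a given $j$ have total weight $O(r^{d-j})$. By (O3), those with $\bar P\cap\Sigma\ne\emptyset$ have total weight $O(r)$. The same holds with $\partial K$ in place of $\Sigma$.

Let $\kappa=2$. Steps 1 and 2 give $|W_r(v)|\le Cr^{\min(j,2)}$ for all $v$. Where Step 3 applies, it gives $|W_r(v)|\le Cr^{\min(d,3)}$. The left side of Eq.~\eqref{eq:W} is therefore at most
\[
C\big(r^d+r^{d+1}+r^5+r^{2\min(d,3)}\big)\le C(r^d+r^5).
\]
For $r=h$, the same bounds give
\[
\sum_v|W_h(v)|\le C\Big(\sum_{j<d}h^{\min(j,2)-j}+h^{3-d}+h^{\min(d,3)-d}\Big).
\]
This is bounded when $d\le3$, and in that case Step 1 did not use admissibility.

Let $\kappa\le1$. The oscillation of $g$ on $\square_r(v)$ is $O(r^\kappa)$, and $\chi(\square_r(v))=0$. Since $I(g;P)=I(g;\square_r(v))$, Eqs.~\eqref{eq:osc} and~\eqref{eq:compare} give $|W_r(v)|\le Cr^\kappa$. So the points with $j<d$ or $\bar P\cap\partial K\ne\emptyset$ contribute $O(r^{2\kappa+1})$. At every other point, either $g$ is constant on $\bar P$ and $W_r(v)=0$, or $\kappa=1$ and $g=f$ on $\bar P$. In the latter case $|W_r(v)|\le Cr^2$ by Steps 1 and 2, and the total contribution is $O(r^4)$.
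\end{proof}

The next lemma gives a lower bound at the scale $r=h$. It does not require admissibility.

\begin{lemma}\label{lem:lower}
Let $g$ have order $\kappa$, and assume Eq.~\eqref{eq:ridge} if $\kappa=2$. After reflecting some coordinates if necessary, $\sum_v|W_h(v)|^2\ge ch^{2\kappa+1-d}$.
\end{lemma}

\begin{proof}
Let $\theta_0=\one_{[0,\infty)}$ and $\theta_1(s)=s_+=\max(s,0)$. We first prove the following claim. Suppose that $u_h\to u$ in $C^1$ near a point $p$, that $u(p)=0$, and that $a_j:=\partial_ju(p)\ne0$ for all $j$ in a nonempty set $J$. Then, for $k\in\{0,1\}$, every neighborhood of $p$ contains at least $ch^{1-d}$ cells with edge directions $J$ over which $|\Delta_J(\theta_k\circ u_h)|\ge ch^k$.

The claim is invariant under reflections, so we may assume that all $a_j>0$. Let $a=a_l$ be the smallest of them. Fix a small $\delta>0$, and shrink the neighborhood so that $|\partial_ju_h-a_j|\le\delta a$ for $j\in J$. At least $ch^{1-d}$ lattice lines parallel to $e_l$ cross $\{u_h=0\}$ well inside this neighborhood. On each line, take the first lattice point $v$ with $u_h(v)\ge\delta ah$. Then $u_h(v)\le(1+2\delta)ah$, and each step $-he_j$ with $j\in J$ lowers $u_h$ by at least $(1-\delta)ah$.

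For $k=1$, the mixed difference over the cell with top vertex $v$ is at least
\[
u_h(v)-2^d\big(u_h(v)-(1-\delta)ah\big)_+\ge\delta ah,
\]
provided that $\delta\le2^{-d-2}$. For $k=0$, take steps $-he_j$, $j\in J$, from $v$ for as long as $u_h$ stays nonnegative. At most one step is possible. The cell whose top vertex is the final point has mixed difference $1$, and each such cell arises from at most $d+1$ lines. This proves the claim.

For $\kappa\le1$, let $p$ minimize $x_1+\cdots+x_d$ on $K$. Then $f(p)=0$, and $\nabla f(p)$ is a positive multiple of $(1,\ldots,1)$. Near $p$, Eq.~\eqref{eq:monocube} gives $W_h=\Delta_{[d]}(\theta_\kappa\circ f)$. The claim applies with $u_h=f$ and $k=\kappa$.

For $\kappa=2$, let $J=[d]\setminus\{i\}$, and reflect so that $\partial_jf(p)>0$ for $j\in J$. Under either rule, the integral of $g_h$ over the half-open segment $(v-he_i,v]$ is $(f(v)-f(v-he_i))_+$. Applying Lemma~\ref{lem:mono} in the directions $J$, we obtain, near $p$,
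\[
W_h=h\,\Delta_J(\theta_1\circ u_h),\qquad u_h(x)=\frac{f(x)-f(x-he_i)}{h}.
\]
Since $u_h\to\partial_if$ in $C^1$, the claim applies with $k=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:L2}}\label{app:L2}

We first express the $L^2$-norm in Fourier terms. For $g,g'\in\mathfrak D$,
\begin{equation}\label{eq:norm}
\|\CERT_m(g)-\CERT_m(g')\|_{L^2}^2\asymp\int_{\R^d}\frac{|\Psi_g(\xi)-\Psi_{g'}(\xi)|^2}{(1+|\xi|)^{2m+2}\,|\xi|^{d-1}}\,d\xi,
\end{equation}
where both sides may be infinite and the constants depend only on $R$ and $d$. To see this, fix $\nu$. Let $U$ be the difference of the two transforms in direction $\nu$, and let $w=U^{(m+1)}$. The identity $\langle w,\psi\rangle=\pm\langle U,(\eta\psi)^{(m+1)}\rangle$ gives $\|w\|_{H^{-m-1}}\le C\|U\|_{L^2(-R,R)}$.

Conversely, for $\varphi\in C_c^\infty(-R,R)$ we have $\langle U,\varphi\rangle=\langle w,\eta\Phi\rangle$. Here $\Phi(t)=\int_t^R\varphi$ if $m=0$, while $\Phi''=\varphi$ and $\Phi(\pm R)=0$ if $m=1$. In both cases $\|\eta\Phi\|_{H^{m+1}}\le C\|\varphi\|_{L^2}$, which gives the reverse inequality. Since $w$ is real, Eq.~\eqref{eq:norm} follows from Eq.~\eqref{eq:slice} in polar coordinates.

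\emph{Proof of (i).} The hypothesis implies $d\le2\kappa+3$, so Lemma~\ref{lem:cubes} applies. The value $W_r(v)$ is the sum of $W_h$ over the lattice points of $\square_r(v)$. By Eq.~\eqref{eq:atoms} and Parseval's identity for Fourier series,
\begin{align*}
h^d\sum_v|W_r(v)|^2&=\frac{h^{2d}}{(2\pi)^d}\int_{\|\xi\|_\infty\le\pi/h}|\widehat\mu_+(g_h)(\xi)|^2\prod_{i=1}^d\frac{\sin^2(r\xi_i/2)}{\sin^2(h\xi_i/2)}\,d\xi\\
&\ge c\,r^{2d}\int_{\|\xi\|_\infty\le\pi/r}|\widehat\mu_+(g_h)(\xi)|^2\,d\xi.
\end{align*}
Put $\beta=\max(d,2d-2\kappa-1)$. We deduce that
\[
\int_{\|\xi\|_\infty\le L}|\widehat\mu_+(g_h)|^2\,d\xi\le CL^\beta\qquad\text{for all }L\ge\pi.
\]
For $L\le\pi/h$, this follows from Eq.~\eqref{eq:W} with $r$ a multiple of $h$ in $[\pi/(2L),\pi/L]$. For $L>\pi/h$, the periodicity of $|\widehat\mu_+(g_h)|$ gives the bound $C(Lh)^dh^{-\beta}\le CL^\beta$. The same estimate holds for every sign vector.

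Summing over dyadic shells gives
\[
\int_{|\xi|>L}\frac{|\Psi_{g_h}(\xi)|^2}{|\xi|^{d+1+2m}}\,d\xi\le CL^{\beta-d-1-2m}
\]
for large $L$, uniformly in $h$. The exponent is negative because $d\le2(\kappa+m)+1$. By Eq.~\eqref{eq:L1}, $\Psi_{g_h}\to\Psi_g$ locally uniformly. Fatou's lemma then gives the same tail bound for $\Psi_g$. Hence the right side of Eq.~\eqref{eq:norm}, with $g'=g_h$, tends to zero.

\emph{Proof of (ii).} Work in the coordinates of Lemma~\ref{lem:lower}. The cube $\Pi=[2\pi/h,4\pi/h]^d$ lies in $Q_+$ and is a period cell of $|\widehat\mu_+(g_h)|$. By Parseval's identity,
\[
\int_\Pi\frac{|\Psi_{g_h}(\xi)|^2}{|\xi|^{d+1+2m}}\,d\xi\ge c\,h^{1+2m}\sum_v|W_h(v)|^2\ge c\,h^{2\kappa+2m+2-d}.
\]
Eq.~\eqref{eq:norm}, applied to $g_h$ and $0$, gives the stated lower bound. Moreover, the right side is at least $c$, while $\Pi$ escapes to infinity. A convergent sequence in the weighted space of Eq.~\eqref{eq:norm} has uniformly small tails. So no subsequence of $\ERT_m(g_h)$ is Cauchy in $L^2$.

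\emph{Proof of (iii).} By Lemma~\ref{lem:cubes}, the measures $\mu_\eps(g_h)$ have bounded total variation. By Eq.~\eqref{eq:L1}, they converge weakly to $\mu_\eps(g)$, which is therefore a measure. We have
\[
\SERT(g_h)(\nu,t)=\int\Big\{(t-x\cdot\nu)_+-\frac{t+R}{2R}(R-x\cdot\nu)\Big\}\,d\mu_{\sgn\nu}(g_h)(x),
\]
and the same formula with $\mu_{\sgn\nu}(g)$ gives $\CERT_1(g)$. As $(\nu,t)$ varies, the integrands form a bounded equicontinuous family on a common compact support. Hence the convergence is uniform. \qed

\subsection{Proofs of Theorem~\ref{thm:examples}, Example~\ref{ex:sheet}, and Theorem~\ref{thm:stat}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By reflection, we may assume that all coordinates of $\nu$ are positive.

(i) For small $h$, the squares $\square_h(v)$ whose closures meet $\partial X$ contribute zero. There are $O(h^{-1})$ other squares whose closures meet $\Sigma$. Each has $|W_h(v)|\le Ch^2$, by Eqs.~\eqref{eq:compare} and~\eqref{eq:fP}. On every remaining square, Eq.~\eqref{eq:monocube} shows that $W_h(v)$ is the Lebesgue integral of $\partial_1\partial_2g\,\one\{\partial_1g\ge0,\ \partial_2g\ge0\}$. By Eq.~\eqref{eq:L1}, this function is the density of $\mu_+(g)$. Since $\partial_1\partial_2g=0$ almost everywhere on $\{\partial_ig=0\}$, the inequalities may be made strict.

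(ii) At every minimizer of $x\cdot\nu$ on $K$, the gradient $\nabla f$ is a positive multiple of $\nu$. For small $\delta$, all $\partial_if$ are therefore positive on a neighborhood of $K\cap\{x\cdot\nu\le t_0+\delta\}$. Lemma~\ref{lem:mono} and Eq.~\eqref{eq:density} give $\mu_+(g)=\partial_1\cdots\partial_dg$ there. Both distributions are supported in $K$, so they agree on $\{x\cdot\nu<t_0+\delta\}$. Pushing forward by $x\mapsto x\cdot\nu$ and integrating once gives the formula.

If the result were bounded, the section volume would be $O((t-t_0)^{d-1})$ for almost every $t$ slightly larger than $t_0$. However, $K$ contains a ball tangent to $\partial K$ at a minimizer. So the section volume is at least $c(t-t_0)^{(d-1)/2}$, a contradiction. The ECT is bounded by (O1).
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:sheet}]
Let $v\in\Lambda_h$ have positive coordinates, and write $v_1+v_2+v_3-\frac32=ah$. Then $a\in\Z$ if $n$ is even, and $a\in\Z+\frac12$ if $n$ is odd. Summing over the cells of $\square_h(v)$ gives
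\[
W_h(v)=-h^2\sum_{k=0}^3(-1)^k\binom3k\max_{0\le l\le k}(a-l)^2.
\]
For $a\le\frac12$, each maximum is attained at $l=k$. The sum is then a third difference of a quadratic, so it vanishes. For $a\ge\frac32$, each maximum is attained at $l=0$, and the sum vanishes again. For $a=1$, we get $W_h(v)=3h^2$.

In the interior of $X$, the measures $\mu_+(g_h)$ thus vanish for odd $n$. Along even $n$, they tend to a positive multiple of area on the critical plane. Their total variations are bounded by Lemma~\ref{lem:cubes}, so they have two distinct weak limit points. The Fourier transforms of these limits are entire, and hence differ somewhere in the interior of $Q_+$. By Eq.~\eqref{eq:slice}, $\ERT(g_h)(\nu,\cdot)$ has two distinct limit points for some $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
For fixed $h$, the map $g\mapsto\SERT(g_h)$ is continuous from $C(X)$ to $C(\Sph\times[-R,R])$. By Theorem~\ref{thm:L2}(iii), $Z^{(j)}=\CERT_1(g^{(j)})$ is a random element of the latter space, and its law is determined by that of $g^{(j)}$.

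Conversely, by Theorem~\ref{thm:inv}(ii), each moment $\int g^{(j)}(x)x^\alpha dx$ is a fixed continuous linear functional of $Z^{(j)}$. The moments are countably many continuous functions separating the points of the Polish space $C(X)$, so they generate its Borel $\sigma$-field. This proves (i). Taking expectations in the same identities shows that $\mathbb EZ^{(j)}$ determines all moments of the continuous function $\mathbb Eg^{(j)}$, which proves (ii).
\end{proof}

\end{document}
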